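# Gradient descent trains minimax optimal diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, He and Tao bounded the generation error of a variance exploding diffusion model whose deep ReLU score network is trained by gradient descent. Their bound contains three unestimated terms and cannot be made to vanish, and they asked whether this is intrinsic. We show that it is not. For the same architecture, objective and sampler, gradient descent stopped before interpolation gives a generation error that tends to zero, with width and running time polynomial in the sample size $n$. Assuming only a finite second moment, the squared Hellinger error is of order $n^{-2/(d+2)}$. The same rate holds in KL divergence once a small Gaussian component is mixed into the output. Both bounds are minimax optimal up to universal constants. For Gaussian-tailed densities of any Hölder smoothness $\alpha>0$, extrapolating the trained network in the noise level gives the KL rate $n^{-2\alpha/(2\alpha+d)}$ up to a logarithmic factor.

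## 1 Introduction

A diffusion model is built in two stages. A network is fitted to noisy copies of the data, and is then used as the drift of a discretized backward process. Guarantees for the second stage usually assume an accurate score. Statistical guarantees for the first usually assume an exact minimizer of a nonconvex loss.

Wang, He and Tao [1] analyzed both stages for a deep ReLU network trained by gradient descent (GD). Their main result [1, Theorem 3] reads
$$\mathrm{KL}(p_\delta|q)\lesssim E_I+E_D+\max_j\frac{\sigma_{t_j}^2}{w(t_j)}\,\big(\epsilon_{\rm train}+\epsilon_n+\epsilon_{\rm est}+\epsilon_{\rm approx}\big).$$
Here $p_\delta$ is the data law smoothed at the stopping level, $q$ is the generated law, and $E_I,E_D$ are the initialization and discretization errors. Of the four terms in parentheses, only $\epsilon_{\rm train}$ is estimated. The authors point out that the bound cannot be made zero, and leave open whether the method or the analysis is responsible.

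We replace this bound with one that is explicit, vanishing and optimal. The contributions are as follows.

- GD learns the score of the smoothed empirical distribution on fresh noisy inputs. Only the empirical second moment of the data enters (Theorem 1).
- Under a finite second moment, the full generation error attains the minimax rate, up to universal constants. We also prove the matching lower bounds (Theorem 3).
- For bounded data, the unmodified sampler satisfies $\mathrm{KL}(p_\delta|q)=O_P(1/n)$. This answers the question of [1] in its own metric (Corollary 1).
- A change to the low-noise stage of the sampler gives the nearly minimax KL rate to the unsmoothed data law, at every order of smoothness (Theorem 4).

Appendix A discusses what these results do not cover.

### 1.1 Related works

**Sampling.** Given an accurate score, KL bounds nearly linear in $d$ are known under a second moment assumption [1, 2]; see also [3, 4]. Our Theorem 2 is a version of these results and is not claimed as new.

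**Training.** Besides [1], the closest work is by Han, Razaviyayn and Xu [5]. Its 2026 version obtains a minimax rate for score estimation by early-stopped GD. It treats two-layer networks with projected outputs and compactly supported data. Strasman, Surendran and Le Corff [6] treat stochastic GD for two-layer networks and sub-Gaussian data; their bound contains a spectral remainder of the limiting kernel. The end-to-end bound of [7] keeps the optimization error as a separate term. Overfitting is shown to be harmful in [8], and [9] describes kernel training when $n\asymp d$. To our knowledge, no earlier result gives a minimax rate for the law generated by a GD-trained deep network.

**Statistical rates.** Optimal or nearly optimal rates are known for networks fitted over a prescribed class [10, 11], and for kernel or Fourier score estimators [12–15]. Heavy tails are considered in [16]. These works do not analyze the training of a network. As in [12], we use the empirical score as an intermediate estimator. For samples from a Gaussian mixture whose mixing law has bounded second moment, Kim and Guntuboyina [17] proved the squared Hellinger lower bound $n^{-2/(d+2)}(\log n)^{-3d/2}$. Our lower bound has no logarithmic loss and is uniform in $d$.

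**Convergence of neural networks training.** We work in the lazy regime [18, 19]. Lemma 1 adapts the perturbation argument of Allen-Zhu, Li and Song [20], and Lemma 2 follows [21, 22]. Lemma 4 uses ideas of Bach [23] on approximation by kernels and random features. Rates for deep ReLU networks in ordinary regression appear in [24].

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N(0,tI_d)$ is $\varphi_t$, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p|q)$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are universal. For $a\ge2$, $\mathrm{poly}(a)$ denotes a quantity at most $a^C$.

## 2 Basics of diffusion-based generative models

### 2.1 Forward and backward processes

We use the variance exploding process with variance schedule $\bar\sigma_t=\sqrt t$, one of the two schedules studied in [1]. Thus $X_t=X_0+B_t$, where $X_0\sim P_0$ and $B_t$ is an independent Brownian motion in $\mathbb R^d$. Its density is $p_t=P_0*\varphi_t$ and its score is $s_t=\nabla\log p_t$. The time reversal solves $dY_t=s_{T-t}(Y_t)\,dt+d\tilde B_t$.

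For data $x_1,\dots,x_n$, put $\hat p_t=\frac1n\sum_i\varphi_t(\cdot-x_i)$ and $\hat s_t=\nabla\log\hat p_t$.

### 2.2 Denoising score matching

Write $X_t=X_0+\sqrt t\,\xi$. Tweedie's formula $\mathbb E[\xi|X_t]=-\sqrt t\,s_t(X_t)$ gives
$$\mathbb E|\sqrt t\,g(X_t)+\xi|^2=t\,\mathbb E_{p_t}|g-s_t|^2+\text{a constant independent of }g.\tag{1}$$
When $X_0$ is uniform on the data, (1) holds with $\hat p_t$ and $\hat s_t$.

## 3 Error analysis for diffusion-based generative models

### 3.1 Training

**Training objective function.** Fix $0<\delta=t_0<\dots<t_N=T$, weights $\beta_j$, and independent $\xi_{ijl}\sim\mathcal N(0,I_d)$. Set
$$\bar{\mathcal L}_{em}(\theta)=\frac1{2nM}\sum_{i=1}^n\sum_{j=1}^N\sum_{l=1}^M\beta_j\big|\sqrt{t_j}\,S(\theta;t_j,x_i+\sqrt{t_j}\,\xi_{ijl})+\xi_{ijl}\big|^2 .$$
The objective of [1] is the case $M=1$, which all our results allow.

**Architecture.** With $\sigma$ the ReLU and $L\ge1$, let
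$$S(\theta;t,x)=W_{L+1}\sigma(W_L\cdots\sigma(W_1\sigma(W_0z))),\qquad z=(x,\sqrt t,1)\in\mathbb R^{d+2}.$$
Each hidden layer has width $m$. The last coordinate of $z$ makes the absorbed bias of [1] explicit.

**Algorithm.** The matrices $W_1,\dots,W_L$ follow $\theta^{(k+1)}=\theta^{(k)}-h\nabla\bar{\mathcal L}_{em}(\theta^{(k)})$, with $\sigma'(0)=0$. The matrices $W_0$ and $W_{L+1}$ stay fixed.

**Initialization.** All entries are independent centered Gaussians. Their variance is $2/m$ in $W_0,\dots,W_L$ and $1/d$ in $W_{L+1}$.

**Assumption 1 (Problem size).** The number $\Lambda\ge2$ is at least each of $d$, $T$, $1/\delta$ and $\rho:=(\frac1n\sum_i|x_i|^2)^{1/2}$. The weights satisfy $\sum_j\beta_j=1$ and $0\le\beta_j\le\Lambda/N$.

**Assumption 2 (Hyperparameters).** For universal constants $C_1,C_2,C_3$ fixed in Appendix B,
$$h=\frac1{m(L\Lambda)^{C_1}},\qquad K\ge(L\Lambda^d)^{C_2},\qquad m\ge K^{C_3},\qquad NM\ge K^{C_3}.$$

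**Theorem 1 (Convergence of GD to the empirical score).** *Fix any data, and let Assumptions 1 and 2 hold. With probability at least $1-1/\Lambda$, we have $\|\theta^{(K)}-\theta^{(0)}\|_F\le1$ and*
$$\sum_{j=1}^N\beta_jt_j\,\mathbb E_{\hat p_{t_j}}\big|S(\theta^{(K)};t_j,\cdot)-\hat s_{t_j}\big|^2\le\frac1\Lambda .$$

No hyperparameter depends on $n$ except through $\Lambda$. The conditions $|x_i|=\Theta(\sqrt d)$, $d\ge\mathrm{polylog}(nN)$ and $\bar\sigma_T=\Theta(1)$ of [1] are not needed.

**Remark 1 (Why the error floor disappears).** The analysis in [1] drives $\bar{\mathcal L}_{em}$ toward zero, so the network fits the particular noises $\xi_{ijl}$. Assumption 2 places $K$ in the window $(L\Lambda^d)^{C_2}\le K\le(NM)^{1/C_3}$. This is long enough to learn $\hat s$ and too short to fit the noises.

**Main technical steps for proving Theorem 1.** By homogeneity, the network is determined by its values on the unit sphere, where unbounded inputs only reweight the measure. There, $\hat s$ is close to a Lipschitz function. A polynomial kernel dominated by the tangent kernel approximates this function and also cancels the random initial output. We then couple GD with its linearization. The proof is in Appendix B.

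### 3.2 Sampling

**Generation algorithm.** Put $\gamma_j=t_j-t_{j-1}$. Given drifts $S_j$, the exponential integrator of [1] is
$$Y_{j-1}=Y_j+\gamma_jS_j(Y_j)+\sqrt{\gamma_j}\,Z_j,\qquad j=N,\dots,1,\tag{2}$$
with independent standard Gaussians $Z_j$. Let $q$ be the density of $Y_0$. Unless stated otherwise, $S_j=S(\theta^{(K)};t_j,\cdot)$ and $Y_N\sim\varphi_T$.

**Assumption 3.** $\mathbb E_{P_0}|X_0|^2\le\mathrm m_2^2<\infty$.

**Theorem 2.** *Let Assumption 3 hold and put $I(t)=\mathbb E_{p_t}|s_t|^2$. For any drifts and any law of $Y_N$,*
$$\mathrm{KL}(p_{t_0}|q)\le\underbrace{\mathrm{KL}(p_{t_N}|\mathrm{Law}(Y_N))}_{E_I}+\underbrace{\frac12\sum_j\gamma_j\mathbb E_{p_{t_j}}|S_j-s_{t_j}|^2}_{E_S}+\underbrace{\frac12\sum_j\int_{t_{j-1}}^{t_j}(I(t)-I(t_j))\,dt}_{E_D}.$$
*If $Y_N\sim\varphi_T$, then $E_I\le\mathrm m_2^2/(2T)$. If $t_j=\delta(T/\delta)^{j/N}$ and $1\le\log(T/\delta)\le N$, then $E_D\le3d\log^2(T/\delta)/N$.*

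### 3.3 Full error analysis

From now on the data are i.i.d. from $P_0$. Expectations cover the data, the training noises and the initialization.

**The $\varepsilon$-design.** For $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$, take
$$T=\frac{1+\mathrm m_2^2}{\varepsilon^2},\quad\Lambda=\frac{dT}\delta,\quad N\ge\frac{d\log^2(T/\delta)}\varepsilon,\quad t_j=\delta(T/\delta)^{j/N},\quad\beta_j=\frac1N,$$
and choose $h,K,m,M$ to satisfy Assumption 2. Define
$$A=1+\frac{\mathrm m_2^2}{d\delta},\qquad r_n=A^{\frac d{d+2}}\,n^{-\frac2{d+2}}.$$

**Theorem 3 (Main result).** *Let Assumption 3 hold, with $n\ge2$ and $r_n\le1$. Use the $\varepsilon$-design with $\varepsilon=r_n^2/(4\log^2(n+1))$.*

1. *The output of (2) satisfies $\mathbb E\,d_H^2(p_\delta,q)\lesssim r_n$.*
2. *The mixture $\tilde q=(q+r_n\varphi_{\delta A/r_n})/(1+r_n)$ satisfies $\mathbb E\,\mathrm{KL}(p_\delta|\tilde q)\lesssim d\,r_n$.*
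3. *Suppose also that $\mathrm m_2^2\ge d\delta$ and $nr_n\ge1000$. Every estimator $q'$ based on the data, randomized or not, satisfies*
$$\sup_{P_0}\mathbb E\,d_H^2(p_\delta,q')\gtrsim r_n,\qquad\sup_{P_0}\mathbb E\,\mathrm{KL}(p_\delta|q')\gtrsim d\,r_n,$$
*where $P_0$ ranges over the laws satisfying Assumption 3.*

All implied constants are universal. Since $\varepsilon^{-2}\lesssim n^{8/(d+2)}\log^4(n+1)$, we have $\Lambda^d\le C(d,\mathrm m_2,\delta)\,n^9$. One may therefore take $M=1$ and
$$K,\ m,\ N\le C(d,L,\mathrm m_2,\delta)\,n^{C},$$
with an exponent that does not depend on $d$.

For bounded data, as in the training theorem of [1], no mixing is needed.

**Corollary 1.** *Suppose $|X_0|\le R$ almost surely. Use the $\varepsilon$-design with $\mathrm m_2=R$ and $\varepsilon=n^{-2}$, and suppose $m\le n^b$ for some fixed $b$. There is an event $\mathcal E$ of probability at least $1-2n^{-2}$ such that*
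$$\mathbb E\big[\mathrm{KL}(p_\delta|q)\mathbf 1_{\mathcal E}\big]\le C(d,L,R,\delta,b)/n .$$

Both results are proved in Appendix D.

## 4 Theory-based design of the low-noise stage

To estimate $p_0$ itself, one lets $\delta\to0$. Stopping at $\delta$ then incurs the bias of a Gaussian kernel, which cannot exploit more than two derivatives. We instead train only above $\delta$ and extrapolate the network below it. This is an analogue for scores of bandwidth extrapolation for kernel density estimators [25]. The density class is of the type used in [26].

**Assumption 4.** For some $\alpha>0$ and $b\ge2$, we have $p_0=f\varphi_1$ with $f\ge1/b$. The derivatives of $f$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $b$. Those of the top order are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $b$.

**Choice of parameters.** Put
$$\bar r_n=\Big(\frac{(\log n)^{d/2}}n\Big)^{\frac{2\alpha}{2\alpha+d}},\quad\delta=\bar r_n^{1/\alpha},\quad\varepsilon=\bar r_n^3,\quad\mathrm m_2^2=bd,\quad r=\lceil\alpha/2\rceil,\quad R=4\sqrt{\log n}.$$

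**Extrapolated sampler.** Train with the $\varepsilon$-design, and then proceed as follows.

1. For $k=0,\dots,r-1$, draw a node $\tau_k$ uniformly from the training times in $[3^k\delta,2\cdot3^k\delta]$. Let $\ell_k$ be the Lagrange polynomials of these nodes.
2. Let $\Pi$ be the projection onto the centered ball of radius $\delta^{-1/2}$. For $t\le\delta$, set $\tilde S_t(x)=\sum_k\ell_k(t)\,\Pi S(\theta^{(K)};\tau_k,x)$.
3. Draw a point from the mixture proportional to $q(x)+n^{-1}(2\pi\delta)^{-d/2}e^{-(|x|-R)_+}$.
4. From that point, run (2) from time $\delta$ to time $0$ in $n$ equal steps with drift $\tilde S$. Call the resulting law $q^{\rm ex}$.

**Theorem 4.** *Under Assumption 4, for all $n\ge n_0(d,\alpha,b)$,*
$$\mathbb E\,\mathrm{KL}(p_0|q^{\rm ex})\le C(d,\alpha,b)\,\bar r_n .$$

The cost can again be taken polynomial in $n$. The class contains the usual bump perturbations of $\varphi_1$ on a cube, so the classical lower bound $n^{-2\alpha/(2\alpha+d)}$ applies (see [27, Chapter 2] for the method). Theorem 4 is thus optimal up to its logarithmic factor. It is proved in Appendix E.

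# Appendix

## A Conclusions and limitations

**Conclusions.** The error floor in [1] is not a property of the architecture, the objective or the sampler. With a suitable learning rate and stopping time, the method is statistically optimal.

**Limitations.** The polynomial exponents are large and have not been optimized. At fixed accuracy, the cost is exponential in $d$; by Theorem 3(3), so is the necessary sample size under Assumption 3 alone. The hyperparameters use $\mathrm m_2$, and in Theorem 4 also $\alpha$. Finally, the trained network approximates the empirical score. Generalization here comes from the stopping level and from extrapolation, so our results do not explain feature learning.

## B Proofs for training

Let $w=\sqrt m\,(\theta-\theta^{(0)})$, viewed as a vector. Write $f_w(z)$ for the network and $J_w(z)$ for its Jacobian in $w$. Both are positively homogeneous of degree one in $z$. GD in $w$ has step size $hm$. Put
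$$f_w^{\rm lin}=f_0+J_0w,\qquad\Delta(z)=\sup_{|w|\le B}\|J_w(z)-J_0(z)\|\quad(B\ge1).$$
The map $\tau\mapsto f_{\tau w}(z)$ is continuous and piecewise polynomial, with derivative $J_{\tau w}(z)w$ off a finite set. Hence
$$|f_w(z)-f^{\rm lin}_w(z)|\le B\Delta(z)\qquad(|w|\le B).\tag{3}$$

Let $\hat{\mathbb E}$ denote the weighted average over $(i,j,l)$, so that $\bar{\mathcal L}_{em}=\frac12\hat{\mathbb E}|\sqrt t f_w(z)+\xi|^2$. Let $\bar{\mathbb E}$ be the same average with the noises integrated out. Set $\|g\|_*^2=\bar{\mathbb E}\,t|g(z)|^2$. The quantity in Theorem 1 is $\|f_{w_K}-\hat s\|_*^2$.

### B.1 Proofs related to perturbation

**Lemma 1.** *If $m\ge(2dLB)^C$, then for each unit vector $u$,*
$$\mathbb E|f_0(u)|^4+\mathbb E\|J_0(u)\|^4\le\mathrm{poly}(2L),\qquad\mathbb E\Delta(u)^4\le m^{-1/4}.$$

*Proof.* At initialization, let $g_\ell$ be the preactivations, $y_\ell=\sigma(g_\ell)$ and $D_\ell=\mathrm{diag}(\mathbf 1_{g_\ell>0})$. In the following two definitions, replace $W_{L+1}$ by $W_{L+1}/\sqrt m$:
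$$P_{b,a}=W_bD_{b-1}W_{b-1}\cdots D_aW_a\quad(1\le a\le b\le L+1),\qquad\Xi=\prod_{\ell=0}^{L+1}(1+\|W_\ell\|).$$
The layer-$\ell$ block of $J_0(u)$ is the map
$$X\mapsto P_{L+1,\ell+1}D_\ell Xy_{\ell-1}.\tag{4}$$
Independence and Gaussian norm bounds give $\mathbb E\,\Xi^8\le C^L$. Also $\|J_w(u)\|\le L\Xi$ whenever $|w|\le\sqrt m$.

**Step 1: a good event.** Put $k_0=\lceil m^{3/4}\rceil$ and $\zeta=Cm^{-1/8}\sqrt{\log m}$. We claim that with probability at least $1-e^{-\sqrt m}$:

- (i) $\frac12\le|y_\ell|\le2$ for all $\ell$;
- (ii) every submatrix of every $P_{b,a}$ with at most $k_0$ rows and $k_0$ columns has norm at most $\zeta$;
- (iii) $\|P_{b,a}\|\le\Gamma:=CL^2$;
- (iv) for $\ell\ge1$, at most $k_0/2$ entries of $g_\ell$ have modulus at most $m^{-3/4}/8$.

Condition on the layers below $\ell$, with $y_{\ell-1}\ne0$, and fix $v$. Then $|D_\ell W_\ell v|^2$ is an average of $m$ i.i.d. variables with subexponential norm $O(|v|^2)$. Their mean is $|v|^2$, by the sign symmetry of each row. By Bernstein's inequality, the average lies in $(1\pm\frac1{4L})|v|^2$ except with probability $2e^{-cm/L^2}$. Taking $v=y_{\ell-1}$, with $y_{-1}=u$, gives (i).

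Iterating the same bound and then conditioning on the layers below $b$, we get for fixed unit vectors $v,v'$
$$\mathbb P(|v'^\top P_{b,a}v|>x)\le2Le^{-cm/L^2}+2e^{-mx^2/16}.$$
A matrix norm is at most twice the maximum of the bilinear form over $\frac14$-nets, and such a net in dimension $k$ needs at most $9^k$ points. A union bound over $(9m)^{2k_0}$ pairs gives (ii). For (iii), split the rows and the columns into $O(L^2)$ groups of size at most $c'm/L^2$, and take $x=1$. Every block then has norm at most 2.

Finally, given $|y_{\ell-1}|\ge\frac12$, the entries of $g_\ell$ independently fall in the interval in (iv) with probability at most $m^{-1/4}/4$. Chernoff's bound gives (iv).

**Step 2: perturbed products.** Work on this event. Replace each $D_\ell$ by $D_\ell+E_\ell$, a diagonal matrix with entries in $[0,1]$, where $E_\ell$ has at most $k_0$ nonzero entries. Expand $P_{b,a}$ in the $E_\ell$.

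There are at most $L^k$ terms with $k\ge1$ factors $E_\ell$. By (ii) and (iii), each has norm at most $\Gamma^2\zeta^{k-1}$. If $b=L+1$, the bound improves to $\Gamma\zeta^k$, since there are only $d\le k_0$ rows. As $L\zeta\le\frac12$, the new products have norm at most $\Gamma_1:=3L\Gamma^2$. Those with $b=L+1$ move by at most $2L\Gamma\zeta$.

Now also replace $W_\ell$ by $W'_\ell=W_\ell+V_\ell$ for $1\le\ell\le L$, where $\|V_\ell\|\le B/\sqrt m$. A term with $k$ factors $V_\ell$ has norm at most $\Gamma_1^{k+1}(B/\sqrt m)^k$. So each product moves by at most a further $2L\Gamma_1^2B/\sqrt m\le\Gamma_1$.

**Step 3: few activations change.** Fix $|w|\le B$, and use primes for the network at $w$. We show by induction that $D'_\ell$ and $D_\ell$ differ in at most $k_0$ entries.

Suppose this holds for all $a<\ell$. Then $y'_a-y_a=D''_a(g'_a-g_a)$, where $D''_a$ has the form allowed in Step 2. Therefore
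$$g'_\ell-g_\ell=\sum_{a=1}^\ell W'_\ell D''_{\ell-1}\cdots W'_{a+1}D''_a\,V_ay_{a-1},\qquad|g'_\ell-g_\ell|\le\frac{4L\Gamma_1B}{\sqrt m}.$$
An entry whose activation changes is either counted in (iv) or moves by more than $m^{-3/4}/8$. There are thus at most $k_0/2+64(4L\Gamma_1B)^2\sqrt m\le k_0$ such entries.

**Step 4: conclusion.** By (ii), $\|P_{L+1,\ell+1}(D'_\ell-D_\ell)\|\le\zeta$. Inserting this and Steps 2 and 3 into (4) gives
$$\Delta(u)\le\mathrm{poly}(2L)\,(\zeta+B/\sqrt m)\le m^{-1/10}$$
on the good event. There we also have $\|J_0(u)\|\le2L\Gamma$. By Cauchy–Schwarz, the complement contributes at most $C^Le^{-\sqrt m/2}$ to the fourth moments of $\Delta(u)$, $\|J_0(u)\|$ and $|y_L|$. Lastly, $\mathbb E|f_0(u)|^4\le3\,\mathbb E|y_L|^4$. ∎

### B.2 Proofs related to random initialization

Let $\kappa_1(x)=\frac1\pi\big(\sqrt{1-x^2}+x(\pi-\arccos x)\big)$, and let $\varrho_\ell$ be its $\ell$-fold iterate. Define
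$$\kappa=\frac{\varrho_L\,(\pi-\arccos\varrho_L)}{2\pi d}.$$
Let $\mathcal K(u,v)$ be the contribution of layer $L$ to $J_0(u)J_0(v)^\top$.

**Lemma 2.** *(a) If $m\ge(2dL)^C$ and $u,v$ are unit vectors, then $\mathbb E\|\mathcal K(u,v)-\kappa(\langle u,v\rangle)I_d\|_F^2\lesssim Lm^{-1/4}$.*

*(b) The Taylor coefficients of $\kappa$ are nonnegative. Those of degree at most $k$ are at least $\omega_k:=(2dkL)^{-C}$.*

*Proof.* (a) Suppose a layer has inputs $y,y'$ with cosine $x$. The three quantities
$$\frac{|\sigma(Wy)|^2}{|y|^2},\qquad\frac{|\sigma(Wy')|^2}{|y'|^2},\qquad\frac{\langle\sigma(Wy),\sigma(Wy')\rangle}{|y||y'|}$$
are averages of $m$ i.i.d. subexponential variables, with means $1$, $1$ and $\kappa_1(x)$ [21]. Outside probability $CLe^{-c\sqrt m}$, all deviations in layers $0,\dots,L-1$ are at most $m^{-1/4}$. The function $\kappa_1$ is 1-Lipschitz. So $y=y_{L-1}(u)$ and $y'=y_{L-1}(v)$ have norms 1 and cosine $\varrho_L(\langle u,v\rangle)$, up to errors $O(Lm^{-1/4})$.

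By (4),
$$\mathcal K(u,v)=\frac{\langle y,y'\rangle}m\,W_{L+1}D_L(u)D_L(v)W_{L+1}^\top .$$
Given $y,y'$, its mean is $\langle y,y'\rangle\frac{\pi-\angle(y,y')}{2\pi d}I_d$, and its mean squared Frobenius deviation is at most $3\langle y,y'\rangle^2/m$. Since $\arccos$ is $\frac12$-Hölder, the bound follows on the good event. On the complement, use $\|\mathcal K\|\le\Xi^2$ and Cauchy–Schwarz.

(b) Since $\kappa_1''(x)=1/(\pi\sqrt{1-x^2})$, we have $\kappa_1(x)=x/2+\sum_{i\ge0}a_ix^{2i}$ with $a_i\gtrsim(i+1)^{-5/2}$. Hence every coefficient of $\kappa_1^2$ of degree $i$, odd or even, is $\gtrsim(i+1)^{-5/2}$.

For $\ell\ge1$, let $\vartheta_\ell=\arccos\varrho_\ell(0)\in(0,\pi/2)$. Then
$$\vartheta_\ell(\vartheta_\ell-\vartheta_{\ell+1})\ge\cos\vartheta_{\ell+1}-\cos\vartheta_\ell=\frac{\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell}\pi\ge\frac{2\vartheta_\ell^3}{3\pi^2},$$
so $\vartheta_\ell\lesssim1/\ell$.

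Expanding $\kappa_1$ around $\varrho_\ell(0)$ shows that $\varrho_{\ell+1}\ge(1-\vartheta_\ell/\pi)\varrho_\ell$ coefficientwise. Thus $\varrho_L\ge(2L)^{-C}\kappa_1$ coefficientwise. Finally, $\kappa=\varrho_L(\frac\pi2+\arcsin\varrho_L)/(2\pi d)$ dominates $\varrho_L^2/(2\pi d)$ coefficientwise. ∎

### B.3 Proofs related to approximation

**Lemma 3.** *There is a $\mathrm{poly}(\Lambda)$-Lipschitz map $F:\mathbb R^{d+2}\to\mathbb R^d$, positively homogeneous of degree one, with $\|F-\hat s\|_*^2\le1/(64\Lambda)$.*

*Proof.* Put $U_i=|x_i-x|^2/(2t)$, and let $\mathbb E'$ average over $i$ with weights proportional to $e^{-U_i}$. We bound its moments as in [28]. By Jensen's inequality,
$$\mathbb E'e^{U}=\Big(\frac1n\sum_ie^{-U_i}\Big)^{-1}\le e^{\bar U},\qquad\bar U:=\frac{(|x|+\rho)^2}{2t}.$$
The function $(1+\log y)^2$ is concave and increasing on $[1,\infty)$, so $\mathbb E'(1+U)^2\le(1+\bar U)^2$. Moreover,
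$$\hat s_t=\frac{\mathbb E'(x_i-x)}t,\qquad\nabla\hat s_t=\frac{\mathrm{Cov}'(x_i-x)}{t^2}-\frac{I_d}t,\qquad\partial_t\hat s_t=\frac{\mathrm{Cov}'(x_i-x,U)}{t^2}-\frac{\hat s_t}t .$$
With $R=200\Lambda^3$, all three are bounded by $\mathrm{poly}(\Lambda)$ on $\{|x|\le2R,\ \delta/4\le t\le4T\}$.

Multiply $\hat s$ by a $[0,1]$-valued, $\mathrm{poly}(\Lambda)$-Lipschitz cutoff that is supported in this region and equals 1 on $\{|x|\le R,\ \delta\le t\le T\}$. The result is a function $S^*$ of $(x,\sqrt t)$ whose supremum, Lipschitz constant and support radius are $\mathrm{poly}(\Lambda)$.

Set $F(y,a)=aS^*(y/a)$ for $a>0$, and $F=0$ otherwise. This map is continuous. For $a>0$, its derivative is almost everywhere $(\nabla S^*,\,S^*-\nabla S^*\,y/a)$, which is bounded by $\mathrm{poly}(\Lambda)$. Tweedie's formula, Cauchy–Schwarz and Markov's inequality give
$$\|F-\hat s\|_*^2\le\bar{\mathbb E}\,|\xi|^2\mathbf 1_{|x_i+\sqrt t\xi|>R}\le\frac{2d\sqrt{\rho^2+dT}}R\le\frac1{64\Lambda}.\qquad∎$$

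**Lemma 4.** *Suppose $m\ge(L\Lambda^d)^C$. With probability at least $1-1/(2\Lambda)$, there is $w^*$ with $|w^*|^2\le\mathrm{poly}(L\Lambda^d)$ and $\|f^{\rm lin}_{w^*}-\hat s\|_*^2\le1/(16\Lambda)$.*

*Proof.* Let $\mu$ be the measure on the unit sphere given by $\int g\,d\mu=\bar{\mathbb E}\,t|z|^2g(z/|z|)$. It is deterministic and has mass $\mathrm{poly}(\Lambda)$. For homogeneous maps, $\|\cdot\|_*$ is the $L^2(\mu)$ norm.

Put $G=F-f_0$. By sign symmetry, each random layer satisfies $\mathbb E|\sigma(Wy)-\sigma(Wy')|^2\le|y-y'|^2$. On the sphere, therefore,
$$\mathbb E|G(u)-G(v)|^2\le\mathrm{poly}(\Lambda)|u-v|^2,\qquad\mathbb E|G(u)|^2\le\mathrm{poly}(\Lambda).$$

**Step 1: polynomial smoothing.** Let $\nu$ be the uniform law on the sphere. Write
$$\chi(u,v)=\Big(\frac{1+\langle u,v\rangle}2\Big)^k=\langle\Psi(u),\Psi(v)\rangle,\qquad|\Psi|=1 .$$
Under $\nu$, the variable $\frac12(1+\langle u,v\rangle)$ is $\mathrm{Beta}(a,a)$ with $a=\frac{d+1}2$. So
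$$Z:=\int\chi(u,v)\,\nu(dv)=\prod_{i=0}^{k-1}\frac{a+i}{2a+i}\ge(ek)^{-a}.$$
Under the tilted law $\chi(u,\cdot)\nu/Z$, the same variable is $\mathrm{Beta}(a+k,a)$. Hence $|u-v|^2$ has mean $4a/(2a+k)$ under that law.

Set $U=Z^{-1}\int G(v)\Psi(v)^\top\nu(dv)$. Then $U\Psi(u)$ is the average of $G$ under the tilted law. Jensen's inequality gives
$$\mathbb E\|G-U\Psi\|^2_{L^2(\mu)}\le\mathrm{poly}(\Lambda)/k,\qquad\mathbb E\|U\|_F^2\le\mathrm{poly}(\Lambda)(ek)^{d+1}.$$
Choose $k=\mathrm{poly}(\Lambda)$ and then $1/\lambda=\mathrm{poly}(L\Lambda^d)$ large enough. By Markov's inequality, with probability at least $1-1/(4\Lambda)$,
$$\|G-U\Psi\|_{L^2(\mu)}^2+\lambda\|U\|_F^2/\omega_k\le1/(128\Lambda).\tag{5}$$

**Step 2: passage to finite width.** Let $\mathcal T,\mathcal T_{\mathcal K},\mathcal T_\kappa,\mathcal T_\chi$ be the integral operators on $L^2(\mu;\mathbb R^d)$ with kernels $J_0J_0^\top$, $\mathcal K$, $\kappa I_d$ and $\chi I_d$. Dropping layers gives $\mathcal T\succeq\mathcal T_{\mathcal K}$. The coefficients of $\chi$ are at most 1, and powers of $\langle u,v\rangle$ are positive semidefinite kernels. So Lemma 2(b) gives $\mathcal T_\kappa\succeq\omega_k\mathcal T_\chi$.

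Lemma 2(a) bounds the mean squared Hilbert–Schmidt norm of $\mathcal T_{\mathcal K}-\mathcal T_\kappa$. This difference therefore has norm at most $\lambda/2$ with probability at least $1-1/(4\Lambda)$. In that case
$$\mathcal T+\lambda\succeq\tfrac12(\omega_k\mathcal T_\chi+\lambda).$$

For any bounded linear map $\Phi$,
$$\min_w\big(\|G-\Phi w\|_{L^2(\mu)}^2+\lambda|w|^2\big)=\lambda\langle G,(\Phi\Phi^*+\lambda)^{-1}G\rangle .$$
Apply this to $\Phi=J_0$ and to $\Phi:U'\mapsto\sqrt{\omega_k}\,U'\Psi$. Inversion reverses the operator order, so (5) yields $w^*$ with
$$\|G-J_0w^*\|_*^2+\lambda|w^*|^2\le1/(64\Lambda).$$
This comparison is deterministic, so the dependence between $G$ and $J_0$ plays no role. Since $G-J_0w^*=F-f^{\rm lin}_{w^*}$, Lemma 3 finishes the proof. ∎

### B.4 Proofs related to the evolution of the algorithm

*Proof of Theorem 1.* Take $B=\sqrt K+1$. Define the block matrix $\mathsf A=[\sqrt tJ_0(z),\ \sqrt tf_0(z)+\xi]$, and put $\hat\Sigma=\hat{\mathbb E}\,\mathsf A^\top\mathsf A$ and $\bar\Sigma=\bar{\mathbb E}\,\mathsf A^\top\mathsf A$. The linearized loss is
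$$\hat Q(w)=\tfrac12(w,1)^\top\hat\Sigma\,(w,1).$$
Define $\bar Q$ likewise. By (1), $2\bar Q(w)=\|f_w^{\rm lin}-\hat s\|_*^2+\text{const}$.

**Step 1: concentration.** Given the initialization, the summands of $\hat\Sigma$ are independent and $\hat\Sigma$ has mean $\bar\Sigma$. We have $\sum_j\beta_j^2\le\Lambda/N$ and $\sum_i|x_i|^4\le n^2\rho^4$. Lemma 1 and homogeneity then give
$$\mathbb E\|\hat\Sigma-\bar\Sigma\|_F^2\le\sum_{i,j,l}\frac{\beta_j^2}{n^2M^2}\,d\,\mathbb E\|\mathsf A_{ijl}\|^4\le\frac{\mathrm{poly}(L\Lambda)}{NM}.$$
Let $H=(L\Lambda)^{C_1}$ with $C_1$ large. By Lemma 1 and Markov's inequality, with probability at least $1-1/(2\Lambda)$,
$$(\hat{\mathbb E}+\bar{\mathbb E})\|\mathsf A\|^2\le H,\qquad(\hat{\mathbb E}+\bar{\mathbb E})\,t\Delta^2\le Hm^{-1/8},\qquad\|\hat\Sigma-\bar\Sigma\|\le\frac H{\sqrt{NM}}.\tag{6}$$
Assume (6) and the conclusion of Lemma 4. Choose $C_2$ so that $K\ge16\Lambda H(1+|w^*|^2)$. The step size in $w$ is $1/H$. The width conditions of the lemmas, and the smallness conditions below, all hold once $C_3$ is large.

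**Step 2: linear dynamics.** Let $v_0=0$ and $v_{k+1}=v_k-\nabla\hat Q(v_k)/H$. The quadratic $\hat Q$ is nonnegative, convex and $H$-smooth, and $\hat Q(0)\le H/2$. The descent inequality gives $\sum_k|v_{k+1}-v_k|^2\le1$, so $|v_k|\le\sqrt k$. The standard bound for convex GD gives $\hat Q(v_K)-\hat Q(w^*)\le H|w^*|^2/(2K)$. Passing to $\bar Q$ by (6),
$$\|f^{\rm lin}_{v_K}-\hat s\|_*^2\le\frac1{16\Lambda}+\frac{H|w^*|^2}K+\frac{3KH}{\sqrt{NM}}\le\frac1{4\Lambda}.\tag{7}$$

**Step 3: coupling.** For $|w|\le B$,
$$\nabla_w\bar{\mathcal L}_{em}-\nabla\hat Q=\hat{\mathbb E}\Big[\sqrt t\,(J_w-J_0)^\top\mathsf A\,(w,1)+tJ_w^\top(f_w-f_w^{\rm lin})\Big].$$
By (3) and (6), its norm is at most
$$\hat{\mathbb E}\big[3B\|\mathsf A\|\sqrt t\Delta+Bt\Delta^2\big]\le4BHm^{-1/16}.$$
The map $v\mapsto v-\nabla\hat Q(v)/H$ is nonexpansive. By induction, the true iterates satisfy $|w_k-v_k|\le4kBm^{-1/16}\le1$ and $|w_k|\le B$ for all $k\le K$. Using (3) and (6) again,
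$$\|f_{w_K}-f^{\rm lin}_{v_K}\|_*\le\sqrt H\,B(1+4K)\,m^{-1/16}\le\frac1{2\sqrt\Lambda}.$$
Together with (7), this gives the error bound. Finally, $\|\theta^{(K)}-\theta^{(0)}\|_F\le B/\sqrt m\le1$. ∎

## C Proofs for sampling

*Proof of Theorem 2.* Let $\mathsf h$ denote differential entropy. Tweedie's formula gives
$$\mathbb E|X_{t_{j-1}}-X_{t_j}-\gamma_jS_j(X_{t_j})|^2=\gamma_jd-\gamma_j^2I(t_j)+\gamma_j^2\,\mathbb E_{p_{t_j}}|S_j-s_{t_j}|^2 .$$
Also $\mathsf h(X_{t_{j-1}}|X_{t_j})=\mathsf h(X_{t_{j-1}})+\frac d2\log(2\pi e\gamma_j)-\mathsf h(X_{t_j})$. The expected KL divergence from the true backward kernel to the Gaussian kernel of (2) therefore equals
$$\mathsf h(X_{t_j})-\mathsf h(X_{t_{j-1}})-\frac{\gamma_j}2I(t_j)+\frac{\gamma_j}2\,\mathbb E_{p_{t_j}}|S_j-s_{t_j}|^2 .$$
The main inequality follows from de Bruijn's identity $\frac d{dt}\mathsf h(X_t)=I(t)/2$, the chain rule and data processing. Convexity of KL gives the bound on $E_I$.

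The function $I$ is nonincreasing and $I(t)\le d/t$. With $\eta=\log(T/\delta)/N\le1$, summation by parts gives
$$2E_D\le\gamma_1I(t_0)+\sum_{j=1}^{N-1}(\gamma_{j+1}-\gamma_j)I(t_j)\le d(e^\eta-1)+dN(e^\eta-1)^2\le\frac{6d\log^2(T/\delta)}N.\qquad∎$$

The main inequality also holds for $t_0=0$, provided $\mathsf h(X_0)$ is finite and $\mathsf h(X_t)\to\mathsf h(X_0)$ as $t\to0$. Under Assumption 4, this follows from dominated convergence.

## D Full error analysis

### D.1 Upper bounds

**Lemma 5.** *Under Assumption 3 and the $\varepsilon$-design, there is an event $\mathcal E$ of probability at least $1-2\varepsilon$ on which $\|\theta^{(K)}-\theta^{(0)}\|_F\le1$ and*
$$\sum_j\gamma_j\,\mathbb E_{\hat p_{t_j}}|S_j-\hat s_{t_j}|^2\le\varepsilon.\tag{8}$$
*Moreover, $\mathbb E\,d_H^2(\hat p_\delta,q)\lesssim\varepsilon$.*

*Proof.* With probability at least $1-\varepsilon$, we have $\rho^2\le\varepsilon T$, and then Assumption 1 holds. Intersect with the event of Theorem 1. Since $\gamma_j\le t_j\log(T/\delta)/N$, the sum in (8) is at most $\log(T/\delta)/\Lambda\le(T/\delta)^{-1/2}\le\varepsilon$.

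Theorem 2, applied to the empirical law, gives $\mathrm{KL}(\hat p_\delta|q)\lesssim\varepsilon$ on $\mathcal E$. Off $\mathcal E$, use $d_H^2\le2$. ∎

Put $a=(2\pi\delta)^{-d/2}/n$. For $t\ge\delta$, the value $\hat p_t(x)$ is a sum of $n$ i.i.d. variables in $[0,a]$, so its variance is at most $a\,p_t(x)$. Use $(\sqrt p-\sqrt{\hat p})^2\le(p-\hat p)^2/p$ inside a ball of radius $R$, and $(\sqrt p-\sqrt{\hat p})^2\le p+\hat p$ outside. The ball has volume at most $(2\pi eR^2/d)^{d/2}$. Thus
$$\mathbb E\,d_H^2(p_t,\hat p_t)\le\frac1n\Big(\frac{eR^2}{d\delta}\Big)^{d/2}+2\,\mathbb P(|X_t|>R).\tag{9}$$

The next lemma extends the classical analysis of Laplace's add-one estimator.

**Lemma 6.** *Let $\psi\ge0$ with $\lambda:=a\int e^{-\psi}<\infty$, and put $q^\psi=(q+ae^{-\psi})/(1+\lambda)$. Then*
$$\mathbb E\,\mathrm{KL}(p_\delta|q^\psi)\le\lambda+\mathbb E\psi(X_\delta)+\big(2+\log(n+1)\big)\sqrt{\mathbb E\,d_H^2(\hat p_\delta,q)}.$$

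*Proof.* Drop the subscript $\delta$, and let $g=\log_+\frac{\hat p+a}{q+a}\le\log(n+1)$. Since $q^\psi\ge(q+a)e^{-\psi}/(1+\lambda)$,
$$\log\frac p{q^\psi}\le\lambda+\psi+\Big(\frac p{\hat p+a}-1\Big)+g.$$

Fix $x$, and let $U_i=\varphi_\delta(x-x_i)/n\le a$ for $i\le n+1$, where $x_{n+1}$ is an independent extra sample. By exchangeability,
$$\mathbb E\frac p{\hat p+a}=n\,\mathbb E\frac{U_{n+1}}{U_1+\dots+U_n+a}\le n\,\mathbb E\frac{U_{n+1}}{U_1+\dots+U_{n+1}}\le1.\tag{10}$$
So the term in parentheses has nonpositive expectation.

Next, $g\le(2+g)(1-e^{-g/2})$ and $|\sqrt{\hat p+a}-\sqrt{q+a}|\le|\sqrt{\hat p}-\sqrt q|$. Hence
$$(\hat p+a)g^2\le(2+\log(n+1))^2(\sqrt{\hat p}-\sqrt q)^2 .$$
By (10), $\mathbb E\int p^2/(\hat p+a)\le1$. Cauchy–Schwarz now bounds $\mathbb E\int pg$ by the last term in the lemma. ∎

*Proof of Theorem 3(1) and (2).* Let $u=A/r_n=(An)^{2/(d+2)}$, so that $u^{d/2}/n=r_n$. Note that $\mathbb E|X_\delta|^2\le d\delta A$.

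For (1), take $R^2=d\delta u/e$ in (9). Markov's inequality gives $\mathbb E\,d_H^2(p_\delta,\hat p_\delta)\le(1+2e)r_n$. Lemma 5 and the triangle inequality finish the proof.

For (2), take $\psi(x)=|x|^2/(2u\delta)$. Then $\lambda=r_n$, $q^\psi=\tilde q$ and $\mathbb E\psi(X_\delta)\le dr_n/2$. By Lemma 5, the last term in Lemma 6 is $\lesssim\log(n+1)\sqrt\varepsilon\le r_n$. ∎

*Proof of Corollary 1.* Constants here may depend on $d,L,R,\delta,b$. Let $V_t(x)=\exp\big((4R|x|+R^2)/(2t)\big)$. It bounds $\varphi_t(x-y)/\varphi_t(x-y')$ for all $|y|,|y'|\le R$, so $p_t\le V_t\hat p_t$. Every moment of $V_t(X_t)$ is bounded uniformly in $t\ge\delta$, because $|X_t|/t\le R/\delta+|\xi|/\sqrt\delta$.

We have
$$\hat s_t(x)-s_t(x)=\frac1{nt\,\hat p_t(x)}\sum_i\varphi_t(x-x_i)\big(x_i-\mathbb E[X_0|X_t=x]\big),$$
and the summands are independent and centered. Therefore $\mathbb E|\hat s_t(x)-s_t(x)|^2\le4R^2V_t(x)^2/(nt^2)$. Since $\sum_j\gamma_j/t_j^2\le1/\delta$, this contributes $O(1/n)$ to the expectation of $E_S$.

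Next,
$$\mathbb E_{p_{t_j}}|S_j-\hat s_{t_j}|^2\le n\,\mathbb E_{\hat p_{t_j}}|S_j-\hat s_{t_j}|^2+\mathbb E_{p_{t_j}}\big[|S_j-\hat s_{t_j}|^2\mathbf 1_{V_{t_j}>n}\big].$$
On $\mathcal E$, the first term contributes at most $n\varepsilon=1/n$, by (8). On $\mathcal E$ we also have $|S_j(x)|\le\sqrt m\,\Xi|z|$ and $|\hat s_t(x)|\le(R+|x|)/\delta$. By Cauchy–Schwarz, the second term contributes at most $CmT^2\sup_{t\ge\delta}\mathbb P(V_t(X_t)>n)^{1/2}$ in expectation. This decays faster than any power of $n$.

Finally, $E_I+E_D\lesssim\varepsilon$, and Theorem 2 applies. ∎

### D.2 Lower bounds

*Proof of Theorem 3(3).* Rescale so that $\delta=1$. Put
$$c_0=10^{-3},\qquad k=\lfloor c_0nr_n\rfloor\ge c_0nr_n/2,\qquad R^2=\mathrm m_2^2n/(16k).$$
Draw $k$ atoms independently and uniformly from the ball $B(3Re_1,R)$. Let $P_0$ give mass $1/n$ to each atom and the remaining mass to the origin. Then Assumption 3 always holds, and it suffices to bound the average risk over this prior.

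We have $\mathrm m_2^2\ge dA/2$, $128e^2\le1/c_0$ and $k\le c_0(An)^{d/(d+2)}$. These give
$$k\,(2e\sqrt d/R)^d\le k\,\big(k/(c_0An)\big)^{d/2}\le c_0.\tag{11}$$
In particular, $R\ge2\sqrt d$.

Let $\Omega$ be the union of the balls of radius $2\sqrt d$ around the atoms that do not occur in the sample. Then $\Omega\subset\mathcal W:=B(3Re_1,2R)$. Each atom is absent with probability at least $\frac14$, and $\mathbb P(|\xi|\le2\sqrt d)\ge\frac34$. Writing $p=p_1$, we get
$$\mathbb E\,p(\Omega)\ge\frac{3k}{16n},\qquad p(\mathcal W)\le\frac kn+\frac d{R^2}\le\frac{17k}n .$$

Define $g=e^d$ on $\Omega$, $g=1-c_0$ on $\mathcal W\setminus\Omega$, and $g=1$ elsewhere. Then
$$\int(1-g)\,dq'\ge c_0\,q'(\mathcal W)-e^dq'(\Omega).$$
Condition on the sample, the labels of the sampled atoms, and the estimator's randomness. This fixes $q'$, while the absent atoms remain independent and uniform. So the conditional mean of $q'(\Omega)$ is at most $k(2\sqrt d/R)^dq'(\mathcal W)$. By (11), $\mathbb E\int(1-g)\,dq'\ge0$.

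The variational formula for KL and the inequality $2\sqrt{pq'}\le p/g+q'g$ give
$$\mathrm{KL}(p|q')\ge\int p\log g+\int(1-g)\,dq',\qquad d_H^2(p,q')\ge\int p\Big(1-\frac1g\Big)+\int(1-g)\,dq'.$$
Taking expectations,
$$\mathbb E\,\mathrm{KL}(p|q')\ge\Big(\frac{3d}{16}-34c_0\Big)\frac kn\gtrsim d\,r_n,\qquad\mathbb E\,d_H^2(p,q')\ge\Big(\frac3{32}-34c_0\Big)\frac kn\gtrsim r_n.\qquad∎$$

## E Proofs for Section 4

*Proof of Theorem 4.* Constants may depend on $d,\alpha,b$. We take $n$ large enough that $3^r\delta\le1$. The parameters satisfy $\delta^\alpha=\bar r_n\asymp R^d/(n\delta^{d/2})$. We apply Theorem 2 on $[0,\delta]$ with the grid $i\delta/n$, $0\le i\le n$.

**Step 1: regularity in time.** Completing the square gives
$$p_t(x)=\varphi_{1+t}(x)\,(f*\varphi_{t/(1+t)})\big(x/(1+t)\big).$$
So $p_t\asymp\varphi_{1+t}$. For $t\le t'\le1$, it follows that $p_t\lesssim p_{t'}$ and $\mathbb P(|X_t|>R)\lesssim n^{-2}$.

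For a multi-index $\nu$ and $0<t\le1$, the Hölder condition gives $|\partial^\nu(f*\varphi_t)|\lesssim t^{-(|\nu|-\alpha)_+/2}$. To see this, place up to $\lceil\alpha\rceil-1$ derivatives on $f$ and the rest on $\varphi_t$, whose derivatives integrate to zero. Leibniz's rule and $f\ge1/b$ then give
$$|\partial^\nu p_t(x)|/p_t(x)\lesssim(1+|x|)^{|\nu|}\,t^{-(|\nu|-\alpha)_+/2}.$$
By the heat equation, each coordinate of $\partial_t^ks_t$ is a linear combination of products $\prod_i(\partial^{\nu_i}p_t/p_t)$ with $\sum_i|\nu_i|=2k+1$. Since $\sum_i(|\nu_i|-\alpha)_+\le(2k+1-\alpha)_+$,
$$|\partial_t^ks_t(x)|\lesssim(1+|x|)^{2k+1}\,t^{-(2k+1-\alpha)_+/2}\qquad(0\le k\le r).\tag{12}$$

**Step 2: initialization and discretization errors.** Apply Lemmas 5 and 6 with $\psi=(|x|-R)_+$. Here $\lambda\lesssim\bar r_n$, $\mathbb E\psi(X_\delta)\lesssim1/n$ and $\sqrt\varepsilon\log n\lesssim\bar r_n$. So $\mathbb E E_I\lesssim\bar r_n$.

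The grid is uniform and $I$ is nonincreasing, so $2E_D\le\int_0^{\delta/n}I(t)\,dt$. By (12) with $k=0$, this is $\lesssim(\delta/n)^{\min(\alpha,1)}\le\bar r_n$.

**Step 3: score error at a node.** Let $\tau$ be one of the nodes. Write $S,s,\hat s,p,\hat p$ for the corresponding objects at time $\tau$. We claim that
$$\mathbb E\int p\,|\Pi S-s|^2\lesssim\bar r_n/\delta.\tag{13}$$

By (12), $|s(x)|>\delta^{-1/2}$ forces $1+|x|\gtrsim\delta^{-\min(\alpha,1)/2}$. Hence $\int p|\Pi s-s|^2$ decays faster than any power of $n$. It remains to treat $|\Pi S-\Pi s|^2$, which is at most $4/\delta$. The complement of $\mathcal E$ contributes $O(\varepsilon/\delta)$. On $\mathcal E$, the inequality $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ gives
$$\int p|\Pi S-\Pi s|^2\lesssim\int\hat p|S-\hat s|^2+\frac{d_H^2(p,\hat p)}\delta+\int\hat p\,\min\Big(|\hat s-s|^2,\frac4\delta\Big).$$

In the window from which $\tau$ is drawn, the steps $\gamma_j$ are comparable to each other, and their sum is of order $\delta$. By (8), the first term therefore has mean $O(\varepsilon/\delta)$ over the choice of $\tau$. By (9), the second term has mean $O(\bar r_n/\delta)$. We split the third term into three regions.

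- Where $\hat p<p/2$, we have $\hat p\lesssim(\sqrt p-\sqrt{\hat p})^2$. This region is controlled by the second term.
- The region $|x|>R$ contributes $O(1/(n^2\delta))$ in expectation.
- Elsewhere, $\hat p|\hat s-s|^2\le2|U|^2/p$, where
$$U=\nabla\hat p-s\hat p=\frac1n\sum_i\varphi_\tau(x-x_i)\Big(\frac{x_i-x}\tau-s(x)\Big).$$

The summands of $U$ are independent and centered, and $\varphi_\tau(y)|y|^2/\tau\le(2\pi\tau)^{-d/2}$. Using (12), for $|x|\le R$ we get
$$\frac{\mathbb E|U(x)|^2}{p(x)}\lesssim\frac{\tau^{-1}+|s(x)|^2}{n\tau^{d/2}}\lesssim\frac1{n\delta^{d/2+1}}.$$
Integrating over the ball proves (13).

**Step 4: extrapolation.** The nodes are $\delta$-separated and are at most $3^r\delta$. So $|\ell_k(t)|\lesssim1$ on $[0,\delta]$.

Let $\pi_t(x)$ be the Taylor polynomial of $t\mapsto s_t(x)$ at $\delta$, of degree $r-1$. Interpolation at the nodes reproduces $\pi_t$. Since $2r+1>\alpha$, (12) gives $|\partial_t^rs_t(x)|\lesssim(1+|x|)^{2r+1}t^{(\alpha-1)/2-r}$. Applying the integral form of Taylor's remainder at $t\le\delta$ and at the nodes yields
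$$\Big|s_t(x)-\sum_k\ell_k(t)s_{\tau_k}(x)\Big|\lesssim(1+|x|)^{2r+1}e(t),\qquad e(t):=\delta^{\frac{\alpha-1}2}+\int_t^\delta v^{\frac{\alpha-3}2}dv .$$
The function $e$ is decreasing. By scaling, $\int_0^\delta e(t)^2dt=C_\alpha\delta^\alpha$, and $C_\alpha$ is finite because $\alpha>0$. Combining this with (13) and $p_t\lesssim p_{\tau_k}$,
$$\mathbb E E_S\lesssim\frac\delta n\sum_{i=1}^n\Big(\frac{\bar r_n}\delta+e(i\delta/n)^2\Big)\lesssim\bar r_n+\delta^\alpha\lesssim\bar r_n .$$
Together with Step 2, this proves the theorem. ∎
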